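# The Skew Spectrum of Order $k$ in $n^{o(k)}$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew spectrum of order $k$ records the permutation invariant polynomials of degree $k$ in the edge weights of a graph on $n$ vertices. Fourier methods compute only reduced versions of it efficiently, while tree decompositions recover all of it in $n^{\Theta(k)}$ operations. We show that the complete spectrum can be computed exactly and deterministically in $k^{O(k)}\,n^{O(k\sqrt{\log\log k/\log k})}$ operations. The same bound holds for exactly counting the copies of any graph with $k$ edges. The algorithm rewrites each invariant in terms of minors of three matrices that are block triangular along every coordinate of a Boolean cube. For the original skew spectrum, which has order three, we show that the optimal exponent is that of matrix multiplication.

## 1. Introduction

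Kondor and Borgwardt (2008) introduced the skew spectrum as a system of cubic graph features that do not depend on the numbering of the vertices. Their main result is that 49 of its 85 components can be computed in $O(n^3)$ operations. For the complete spectrum they announced $O(n^6)$. Bellante et al. (2025) extended the construction to every order $k$, and kept it tractable by discarding most of the components. The question in this paper is what the spectrum costs when nothing is discarded.

Two lines of work bear on this question: (a) faster Fourier transforms; and (b) faster counting of small patterns. In the first, Clausen and Hühne (2017) brought the Fourier transform of a graph down to the optimal $O(n^2)$, which settles the reduced spectrum. In the second, Curticapean et al. (2017) count any pattern with $k$ edges in time $k^{O(k)}n^{0.174k+o(k)}$, using a treewidth bound of Scott and Sorkin (2007). By Lemma 1 below, their method also yields the complete spectrum. Gaspers (2026) has recently sharpened the width bounds for sparse graphs. Such improvements can only affect the constant in front of $k$, because bounded degree expanders with $k$ edges have treewidth $\Omega(k)$ (Grohe & Marx, 2009).

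We lower the exponent of $n$ to $O(\gamma(k))$, where, with binary logarithms,

$$\gamma(k)=k\sqrt{\frac{\log\log k}{\log k}}=o(k).$$

To our knowledge, this is the first sublinear exponent for evaluating all such invariants exactly (Theorems 2 and 3). At order three we replace $O(n^6)$ by $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and show that this exponent is optimal (Theorem 4).

Several ingredients come from earlier work. The passage to homomorphism numbers is due to Lovász (1967) and Curticapean et al. (2017). Encoding combinatorial data by minors is familiar from Valiant (2008) and Brand et al. (2018). Writing a rotation as three shears is classical (Paeth, 1986). The concentration of the cube around its middle layers underlies the non-rigidity theorems of Alman and Williams (2017) and Alman (2021), the latter of which also factors Kronecker products into triangular ones. Our contribution is to sort the resulting minors into classes, and to cut each class along a different coordinate of the cube.

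Theorem 2 is uniform in $n$ and $k$, and **at $n=3$ it contradicts the Exponential Time Hypothesis**. We discuss this in Section 7. The only outside facts used in its proof are two standard determinant identities and Hoeffding's inequality. Its constants are far too large for practical use.

## 2. Graph Invariants of Order $k$

Let $\mathcal G$ be a weighted directed graph on $[n]=\{1,\dots,n\}$, whose adjacency matrix $A$ has zero diagonal. Following Kondor and Borgwardt, put $f(\sigma)=A_{\sigma(n),\sigma(n-1)}$ for $\sigma\in\mathbb S_n$. The Fourier transform of $f$ is $\widehat f_\lambda=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$, where $\rho_\lambda$ is Young's orthogonal representation of shape $\lambda\vdash n$.

**Definition 1** *For $k\ge3$ and $\nu=(\nu_1,\dots,\nu_{k-2})\in\mathbb S_n^{k-2}$, let $r_\nu(\sigma)=f(\sigma)f(\sigma\nu_1)\cdots f(\sigma\nu_{k-2})$. The **skew spectrum of order $k$** consists of the matrices*

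$$\widehat q_{\nu,\lambda}=\widehat r_{\nu,\lambda}^{\,\top}\,\widehat f_\lambda .$$

*The matrices with a given $\nu$ form a **slice**.*

Up to normalization, this is the $k$-spectrum of Bellante et al. (2025). The original skew spectrum consists of seven slices of order three, one for each double coset of $\mathbb S_{n-2}$.

### 2.1. Reduction to Homomorphism Numbers

A **pattern** is a directed multigraph $H$ without loops or isolated vertices. Its **homomorphism number** is

$$\hom(H,A)=\sum_{\phi\colon V(H)\to[n]}\ \prod_{(v,v')\in E(H)}A_{\phi(v),\phi(v')}. \tag{1}$$

Restricting the sum to injective $\phi$ defines $\operatorname{inj}(H,A)$. Up to scaling, the non-zero polynomials $\operatorname{inj}(H,A)$ are the orbit sums of monomials. Hence those with $k$ edges span the homogeneous invariants of degree $k$.

**Lemma 1** *Given the homomorphism numbers of all patterns with $k$ edges, and after $k^{O(k)}$ further operations, any slice of order $k$ can be computed in $O(n^2)$ arithmetic operations. Conversely, each of these numbers is a linear combination of entries of the spectrum.*

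**Proof.** Grouping the maps in (1) by their fibers gives $\hom(H,A)=\sum_\pi\operatorname{inj}(H/\pi,A)$. Here $\pi$ runs over the partitions of $V(H)$ with no edge inside a class, and $H/\pi$ retains all $k$ edges. This system is unitriangular and has at most $(2k)^{2k}$ unknowns, so it can be solved in $k^{O(k)}$ operations.

Since $\rho_\lambda(\sigma)^\top\rho_\lambda(\sigma\tau)=\rho_\lambda(\tau)$,

$$\widehat q_{\nu,\lambda}=\sum_\tau c_\nu(\tau)\rho_\lambda(\tau),\qquad c_\nu(\tau)=\sum_\sigma r_\nu(\sigma)f(\sigma\tau).$$

Let $H_{\nu,\tau}$ be the pattern with edges $(\mu(n),\mu(n-1))$ for $\mu=\mathrm{id},\nu_1,\dots,\nu_{k-2},\tau$. Then

$$c_\nu(\tau)=(n-|V(H_{\nu,\tau})|)!\ \operatorname{inj}(H_{\nu,\tau},A). \tag{2}$$

A slice is therefore the Fourier transform of a known function that is constant on left $\mathbb S_{n-2}$-cosets. Such a transform takes $O(n^2)$ arithmetic operations (Clausen & Hühne, 2017).

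For the converse, Fourier inversion recovers (2) from the slice. Every pattern with $k$ edges and at most $n$ vertices is isomorphic to some $H_{\nu,\tau}$, and $\operatorname{inj}$ vanishes on patterns with more vertices. ■

It remains to evaluate (1) for a single pattern. Until the end of the proof of Theorem 2, $A$ may be any matrix over a commutative ring $\mathbb K$ with identity.

## 3. Minors and the Boolean Cube

Let $M$ be a matrix whose rows and columns are indexed by a finite ordered set $\Omega$. We write $M[Y,X]$ for the submatrix with rows $Y$ and columns $X$. Its determinant is taken to be $0$ if $|X|\ne|Y|$, and $1$ if both sets are empty. For disjoint $S,T\subseteq\Omega$ put

$$s(S,T)=(-1)^{|\{(\xi,\xi')\in S\times T\,:\ \xi>\xi'\}|}.$$

This sign is multiplicative over disjoint unions in each argument. We use the Cauchy–Binet formula

$$\det(M'M)[Y,X]=\sum_{S\subseteq\Omega}\det M'[Y,S]\,\det M[S,X], \tag{3}$$

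and the following consequence of multilinearity and Laplace expansion:

$$\det(K+D)[Y,X]=\sum_{X'\subseteq X,\ Y'\subseteq Y}s(X',X\setminus X')\,s(Y',Y\setminus Y')\,\det K[Y',X']\,\det D[Y\setminus Y',X\setminus X']. \tag{4}$$

### 3.1. Block Triangular Matrices

In a minor of a block triangular matrix, the number of entries taken from the off-diagonal block is fixed by the numbers of rows and columns on each side.

**Lemma 2** *Let $\Omega^0,\Omega^1\subseteq\Omega$ be disjoint, and suppose that at least one of the blocks $M[\Omega^0,\Omega^1]$ and $M[\Omega^1,\Omega^0]$ is zero. Let $K$ agree with $M$ on these two blocks and vanish elsewhere. Let $X,Y\subseteq\Omega^0\cup\Omega^1$ have equal size, and put $h=\big||X\cap\Omega^0|-|Y\cap\Omega^0|\big|$. Then*

$$\det M[Y,X]=\sum_{\substack{X'\subseteq X,\ Y'\subseteq Y\\|X'|=|Y'|=h}}\det K[Y',X']\ s(X^0,X^1)\,s(Y^0,Y^1)\prod_{b=0}^1 s(X',X^b)\,s(Y',Y^b)\det M[Y^b,X^b],$$

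*where $X^b=(X\setminus X')\cap\Omega^b$ and $Y^b=(Y\setminus Y')\cap\Omega^b$.*

**Proof.** Apply (4) with $D=M-K$, which is block diagonal on $\Omega^0\cup\Omega^1$. Sorting rows and columns by block gives

$$\det D[Y\setminus Y',X\setminus X']=s(X^0,X^1)\,s(Y^0,Y^1)\det M[Y^0,X^0]\det M[Y^1,X^1].$$

This proves the formula without the restriction on sizes. Suppose that $M[\Omega^0,\Omega^1]=0$. A non-zero term then has $X'\subseteq\Omega^0$, $Y'\subseteq\Omega^1$, $|X'|=|Y'|$ and $|X^0|=|Y^0|$. The last condition reads $|X\cap\Omega^0|-|X'|=|Y\cap\Omega^0|$, so $|X'|=h$. The other case follows by transposition. ■

### 3.2. Factoring the Translations

We call the points of $\{0,1\}^d$ **cells**, and write $\oplus$ for their addition modulo 2. Let $\Phi$ be a finite ordered set of **tracks**, where each track $\varphi$ has a **shift** $a(\varphi)\in\{0,1\}^d$. From now on

$$\Omega=\{0,1\}^d\times\Phi,$$

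ordered lexicographically. Its elements are called **slots**. We write $\Omega_x$ for the slots of a cell $x$, and $\Omega_C$ for those of a set of cells $C$.

Consider the following matrices, with rows and columns indexed by $\{0,1\}$:

$$W_1=W_3=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad W_2=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad W_3W_2W_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

For $i=1,2,3$ define an integer matrix $M_i$ indexed by $\Omega$ as follows. Its entries between different tracks are zero. On a track with shift $a$ it equals $W_i^{a_1}\otimes\cdots\otimes W_i^{a_d}$, where $W_i^0$ is the identity.

**Lemma 3** *(a) The product $M=M_3M_2M_1$ has exactly one non-zero entry in column $(x,\varphi)$. This entry lies in row $(x\oplus a(\varphi),\varphi)$, equals $\pm1$, and depends only on $x$ and $a(\varphi)$.*

*(b) For every coordinate $j$, each $M_i$ is block triangular with respect to the division of the slots according to $x_j$.*

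**Proof.** On a track with shift $a$, the product is $\bigotimes_j(W_3W_2W_1)^{a_j}$, which gives (a). A non-zero entry in row $(y,\varphi)$ and column $(x,\varphi)$ of $M_1$ or $M_3$ has $y_j\le x_j$ for all $j$. In $M_2$ it has $y_j\ge x_j$ for all $j$. This gives (b). ■

## 4. Homomorphism Numbers as Cube Sums

A **subcube** $C$ is a set of cells obtained by fixing some coordinates. A **configuration** on $C$ is a tuple $\mathbf S=(S_1,\dots,S_6)$ of subsets of $\Omega_C$. Its part in cell $x$ is $\mathbf S_x=(S_i\cap\Omega_x)_{i=1}^6$. Its **profile** is the tuple of functions $w_i(x)=|S_i\cap\Omega_x|$, and we write $w_i(C)=\sum_{x\in C}w_i(x)$.

**Definition 2** *Let $w$ be a tuple of six integer valued functions on $C$. For each $x\in C$, let $g_x$ be a $\mathbb K$-valued function of the configurations on $\{x\}$. The corresponding **cube sum** is*

$$Z(C,w,g)=\sum_{\mathbf S\text{ on }C\text{ of profile }w}\ \prod_{x\in C}g_x(\mathbf S_x)\ \prod_{i=1}^3\det M_i[S_{2i},S_{2i-1}]. \tag{5}$$

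To express (1) in this form, fix a pattern $H$ with $k$ edges, let $n\ge2$, and set

$$d=\lfloor\tfrac13\log k\rfloor,\qquad Q=2^d,\qquad\epsilon=36\sqrt{(\ln d)/d}.$$

Thus $Q^3\le k$. We assume $d\ge2\cdot10^5$, which ensures $\epsilon\le1/3$. Smaller values of $k$ are dealt with in the proof of Theorem 2.

### 4.1. Placing the Pattern

Each edge of $H$ has two **ends**, one at its tail and one at its head. List the $2k$ ends so that those at the same vertex are consecutive. Cut the list into $Q$ segments of length at most $\lceil2k/Q\rceil$, and give one segment to each cell. The cell that receives an end is its **source**. A vertex of $H$ is **split** if its ends do not all have the same source. There are fewer than $Q$ split vertices.

Let $k_{x,x'}$ be the number of edges whose tail end has source $x$ and whose head end has source $x'$. For each pair $(x,x')$, distribute these edges among the $Q$ cells as evenly as possible. The cell that receives an edge is the **target** of both its ends. The number of ends with source $x$ and target $y$ is at most

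$$\sum_{x'}\Big(\Big\lceil\frac{k_{x,x'}}Q\Big\rceil+\Big\lceil\frac{k_{x',x}}Q\Big\rceil\Big)\le\frac{\lceil2k/Q\rceil}Q+2Q\le\frac{2k}{Q^2}+3Q\le\frac{5k}{Q^2}.$$

Put $m=\lfloor5k/Q^2\rfloor$. Give each end a number in $[m]$, so that ends with the same source and target have different numbers.

### 4.2. Encoding the Labels

Let $\ell$ be the least positive *even* integer with $d^\ell\ge n$, and identify the elements of $[n]$ with distinct words in $[d]^\ell$. Take

$$\Phi=\{0,1\}^d\times[m]\times[\ell]\times[d]$$

in lexicographic order, the shift of a track being its first component. With $P=2k\ell$ we have

$$|\Omega|=Q^2m\ell d\le5k\ell d\le d^2P,\qquad d^\ell\le nd^2. \tag{6}$$

A **labeling** $z$ assigns an element of $[n]$ to each end. We encode it by two sets $X(z)$ and $Y(z)$ of $P$ slots each. An end with source $x$, target $y$, number $u$ and label $\delta_1\dots\delta_\ell$ contributes, for $p=1,\dots,\ell$,

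$$(x,\ x\oplus y,\ u,\ p,\ \delta_p)\ \text{ to }X(z),\qquad(y,\ x\oplus y,\ u,\ p,\ \delta_p)\ \text{ to }Y(z).$$

In either set, the first three components of a slot identify the end, so either set determines $z$. We claim that

$$\det M[Y(z'),X(z)]=\begin{cases}1&\text{if }z=z',\\0&\text{otherwise.}\end{cases} \tag{7}$$

By Lemma 3(a), the signed permutation $M$ carries $X(z)$ onto $Y(z)$. If $z\ne z'$, the submatrix therefore has a zero column. Now let $z=z'$. In both sets, the $\ell$ slots of an end are consecutive and ordered by $p$. The submatrix thus permutes blocks of even length $\ell$, which is an even permutation. The $\ell$ non-zero entries of each block have the same sign, so their product is $1$. This proves (7).

Next fix an assignment $\psi$ of elements of $[n]$ to the split vertices. For each cell $x$ define two functions of a labeling:

1. $\alpha_x$ tests the ends with source $x$. It is $1$ if those at a common vertex have equal labels and those at a split vertex $v$ have label $\psi(v)$. Otherwise it is $0$.
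2. $\beta_x$ is the product, over the edges placed in cell $x$, of $A_{i,i'}$, where $i$ and $i'$ label the tail end and the head end.

The labelings on which every $\alpha_x$ is $1$ correspond to the maps $V(H)\to[n]$ that extend $\psi$. Hence $\hom(H,A)=\sum_\psi\sum_z\prod_x\alpha_x(z)\beta_x(z)$.

The value $\alpha_x(z)$ depends only on $X(z)\cap\Omega_x$, and $\beta_x(z)$ only on $Y(z)\cap\Omega_x$. Regard both as functions of a subset of $\Omega_x$, equal to zero on subsets that do not arise in this way. Different ends are labeled independently, so a set has the form $X(z)$ exactly when its part in every cell arises from some labeling. The same is true for $Y(z)$. By (7),

$$\hom(H,A)=\sum_\psi\ \sum_{|X|=|Y|=P}\det M[Y,X]\prod_x\alpha_x(X\cap\Omega_x)\,\beta_x(Y\cap\Omega_x).$$

Finally, expand the minor of $M=M_3M_2M_1$ by applying (3) twice. This produces the summand of (5), with

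$$g_x(S_1,\dots,S_6)=\alpha_x(S_1)\ \mathbf 1[S_2=S_3]\ \mathbf 1[S_4=S_5]\ \beta_x(S_6). \tag{8}$$

Grouping the terms by $\psi$ and by profile proves the following.

**Theorem 1** *The number $\hom(H,A)$ is the sum of at most $n^Q(P+1)^{6Q}$ cube sums $Z(\{0,1\}^d,w,g)$, with $g$ as in (8). There is one for each $\psi$ and each tuple $w$ of six non-negative integer functions with total $P$ each.*

## 5. Splitting a Cube Sum

Put $P_t=(2/3)^tP$. We say that $Z(C,w,g)$ has **depth** $t$ if $C$ has $t$ fixed coordinates and $w_i(C)\le P_t$ for all $i$. In that case (6) gives

$$|\Omega_C|=2^{-t}|\Omega|\le d^2P_t. \tag{9}$$

A cube sum is zero unless

$$0\le w_i(x)\le|\Phi|\ \text{ for all }i\text{ and }x,\qquad w_{2i-1}(C)=w_{2i}(C)\ \text{ for }i=1,2,3. \tag{10}$$

The capacity $|\Phi|$ of a cell prevents a profile from being unbalanced in all coordinates at once. The next lemma makes this precise. It is an elementary form of the level-one inequality (Talagrand, 1996). For a free coordinate $j$ of $C$, let

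$$\Delta_j(w_i)=\sum_{x\in C}(-1)^{x_j}w_i(x).$$

**Lemma 4** *If a cube sum has depth $t\le d/2$ and satisfies (10), then some free coordinate $j$ has $\sum_{i=1}^6|\Delta_j(w_i)|\le\epsilon P_t$.*

**Proof.** Fix $i$. Choose signs $\zeta_j$ with $\zeta_j\Delta_j(w_i)=|\Delta_j(w_i)|$, and let $\chi(x)=\sum_{j\text{ free}}\zeta_j(-1)^{x_j}$. For uniform $x\in C$, this is a sum of at most $d$ independent uniform signs. Put $\theta=\sqrt{6d\ln d}$. By the inequality of Hoeffding (1963), the fraction of cells of $C$ with $\chi(x)>\theta$ is at most $e^{-\theta^2/(2d)}=d^{-3}$. On these cells we use $\chi(x)\le d$ and $w_i(x)\le|\Phi|$. Together with (9), this gives

$$\sum_{j\text{ free}}|\Delta_j(w_i)|=\sum_{x\in C}w_i(x)\chi(x)\le\theta P_t+d\cdot d^{-3}|\Omega_C|\le(\theta+1)P_t\le3\sqrt{d\ln d}\;P_t.$$

Sum over the six values of $i$, and average over the free coordinates, of which there are at least $d/2$. ■

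We also need to count small sets of slots. If $N\le d^2P_t$ and $0\le h\le\epsilon P_t$, then

$$\binom Nh\le(ed^2/\epsilon)^{\epsilon P_t}\le d^{3\epsilon P_t}. \tag{11}$$

The case $h=0$ is trivial. Otherwise $\binom Nh\le(ed^2P_t/h)^h$, which increases with $h$ in the stated range. The second inequality holds because $e/\epsilon\le d$.

**Lemma 5** *Let $Z(C,w,g)$ and $j$ be as in Lemma 4, and let $C_b=\{x\in C:x_j=b\}$. Then*

$$Z(C,w,g)=\sum_{\mathbf T}\kappa_{\mathbf T}\ Z(C_0,w^{\mathbf T},g^{\mathbf T})\ Z(C_1,w^{\mathbf T},g^{\mathbf T}), \tag{12}$$

*where the sum has at most $d^{18\epsilon P_t}$ terms, the $\kappa_{\mathbf T}$ are integers, and the cube sums on the right have depth $t+1$.*

**Proof.** We have $w_i(C_b)=\frac12\big(w_i(C)+(-1)^b\Delta_j(w_i)\big)$. Since $\epsilon\le1/3$,

$$w_i(C_b)\le\tfrac{1+\epsilon}2P_t\le P_{t+1}. \tag{13}$$

Using (10), we also get for $i=1,2,3$ that

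$$h_i:=|w_{2i-1}(C_0)-w_{2i}(C_0)|=\tfrac12|\Delta_j(w_{2i-1})-\Delta_j(w_{2i})|\le\epsilon P_t.$$

By Lemma 3(b), we may apply Lemma 2 to each minor in (5), with $\Omega^b=\Omega_{C_b}$. For the $i$th minor, the number $h$ of that lemma is $h_i$, whichever configuration of profile $w$ is considered. Denote the sets $X'$ and $Y'$ in its expansion by $T_{2i-1}$ and $T_{2i}$, and its off-diagonal matrix by $K_i$. For $i=1,\dots,6$ put $U_i=S_i\setminus T_i$.

Move the sum over $\mathbf T=(T_1,\dots,T_6)$ to the outside. It runs over the configurations on $C$ with $|T_{2i-1}|=|T_{2i}|=h_i$. By (9) and (11), there are at most $d^{18\epsilon P_t}$ of them. For fixed $\mathbf T$, the tuple $\mathbf U$ runs over the configurations that satisfy $U_i\cap T_i=\emptyset$ for all $i$ and have profile

$$w_i^{\mathbf T}(x)=w_i(x)-|T_i\cap\Omega_x|.$$

Lemma 2 produces two kinds of signs. Those of the first kind multiply to $\prod_i s(T_i,U_i)=\prod_x\prod_i s(T_i,U_i\cap\Omega_x)$. We absorb them, along with the disjointness conditions, into the cell functions:

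$$g_x^{\mathbf T}(\mathbf U_x)=\begin{cases}g_x(\mathbf U_x\cup\mathbf T_x)\prod_{i=1}^6s(T_i,U_i\cap\Omega_x)&\text{if }U_i\cap T_i\cap\Omega_x=\emptyset\text{ for all }i,\\0&\text{otherwise,}\end{cases} \tag{14}$$

where the union is taken componentwise.

The signs of the second kind are $s(U_i\cap\Omega_{C_0},U_i\cap\Omega_{C_1})$. Slots are ordered by cell first, so such a sign is $-1$ raised to the power

$$\sum_{x\in C_0,\ y\in C_1,\ x>y}w_i^{\mathbf T}(x)\,w_i^{\mathbf T}(y).$$

This does not depend on $\mathbf U$. Let $\kappa_{\mathbf T}$ be the product of these six signs and the three minors $\det K_i[T_{2i},T_{2i-1}]$.

What remains of the summand is

$$\prod_{b=0}^1\Big(\prod_{x\in C_b}g_x^{\mathbf T}(\mathbf U_x)\prod_{i=1}^3\det M_i[U_{2i}\cap\Omega_{C_b},\,U_{2i-1}\cap\Omega_{C_b}]\Big).$$

The only remaining condition on $\mathbf U$ is its profile, which is imposed cell by cell. The sum over $\mathbf U$ therefore factors into a sum on $C_0$ and a sum on $C_1$, giving (12). Since $w_i^{\mathbf T}\le w_i$, both factors have depth $t+1$ by (13). ■

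## 6. Computational Considerations

The algorithm applies (12) recursively. We count additions, subtractions and multiplications in $\mathbb K$, reads of entries of $A$, and elementary steps on indices.

**Lemma 6** *Each cube sum in Theorem 1 can be evaluated in $d^{72\epsilon P}(k\ell)^{O(1)}$ operations.*

**Proof.** Let $t_0=\lfloor d/2\rfloor$. A call returns zero if (10) fails. Otherwise, at depth $t<t_0$, it finds the coordinate of Lemma 4 by trying each one, and evaluates (12) term by term. At depth $t_0$ it evaluates (5) directly.

Since $\sum_tP_t\le3P$, the number of calls at depth $t$ is at most

$$\prod_{t'<t}2\,d^{18\epsilon P_{t'}}\le2^td^{54\epsilon P}.$$

In total there are at most $2^dd^{54\epsilon P}\le k\,d^{54\epsilon P}$ calls.

Each call loops over at most $d^{18\epsilon P}$ configurations. Before depth $t_0$ this is Lemma 5. At depth $t_0$, each of the six sets has a prescribed size, which is at most $(2/3)^{t_0}P\le\epsilon P$. The bound then follows from (11) with $t=0$.

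Apart from its recursive calls, each pass through a loop takes $(k\ell)^{O(1)}$ operations. Indeed, $|\Omega|$ is polynomial in $k\ell$, and the minors involved have order at most $P$ and entries in $\{0,\pm1\}$. They are computed over the integers and mapped into $\mathbb K$ by repeated doubling. The cell functions are never tabulated. A value is obtained when needed by unwinding (14) at most $t_0$ times and then evaluating (8). ■

**Theorem 2** *There is an absolute constant $c_0$ with the following property. For every $n\ge2$, every pattern $H$ with $k\ge3$ edges, and every $n\times n$ matrix $A$ over a commutative ring, $\hom(H,A)$ can be computed deterministically in at most $(n\log k)^{c_0\gamma(k)}$ operations.*

**Proof.** If $d<2\cdot10^5$, then $k$ is bounded by an absolute constant. Direct evaluation of (1) then meets the bound once $c_0$ is large enough.

Otherwise, Theorem 1 and Lemma 6 give a cost of

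$$n^Q(P+1)^{6Q}(k\ell)^{O(1)}\cdot d^{72\epsilon P}.$$

Since $Q\le k^{1/3}$ and $\ell\le\log n+2$, the part before the dot is $(kn)^{O(k^{1/3})}\le n^{O(k^{1/3}\log k)}$, and $k^{1/3}\log k=O(\gamma(k))$. By (6),

$$d^{72\epsilon P}=(d^\ell)^{144\epsilon k}\le(nd^2)^{144\epsilon k}.$$

Finally, $d\le\log k$ and $\epsilon k=O(\gamma(k))$. ■

No large numbers are hidden in this count. If $A$ has integer entries of absolute value at most $B\ge1$, then every cube sum that occurs is bounded by $2^{6|\Omega|}(P!)^3B^k$, and $|\kappa_{\mathbf T}|\le(P!)^3$. All intermediate values therefore have bit length polynomial in $k$, $\log n$ and $\log B$.

**Theorem 3** *Let $k\ge3$. After*

$$k^{O(k)}\,n^{O\left(k\sqrt{\log\log k/\log k}\right)}$$

*operations on a weighted directed graph with $n$ vertices, every slice of its complete skew spectrum of order $k$ can be produced in $O(n^2)$ arithmetic operations.*

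**Proof.** Apply Theorem 2 to each of the at most $(2k)^{2k}$ patterns with $k$ edges, noting that $(\log k)^{c_0\gamma(k)}=k^{O(k)}$. Then apply Lemma 1. ■

### 6.1. The Spectrum of Order Three

For the original skew spectrum, Lemma 1 determines the exponent exactly. Once that lemma is available, both directions use standard techniques. In particular, the upper bound is a weighted version of an argument of Curticapean et al. (2017).

**Theorem 4** *For every $\eta>0$, all 85 components of the skew spectrum can be computed in $O(n^{\omega+\eta})$ arithmetic operations. No family of real arithmetic circuits of size $O(n^{\omega-\eta})$ computes them.*

**Proof.** The simple graph underlying a pattern with three edges is a forest or a triangle. For a forest, merge parallel edges by taking entrywise products of copies of $A$ and $A^\top$, and then sum out one leaf at a time. This takes $O(n^2)$ operations. The two orientations of a triangle give $\operatorname{tr}A^3$ and $\operatorname{tr}(A^2A^\top)$, which need one matrix product. Lemma 1 then yields the seven slices.

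For the lower bound, one of the seven representatives has $\nu(n)=n-1$ and $\nu(n-1)=i$ for some $i\le n-2$. If $\tau(n)=i$ and $\tau(n-1)=n$, then (2) reads $c_\nu(\tau)=(n-3)!\operatorname{tr}A^3$. By Fourier inversion, $\operatorname{tr}A^3$ is a linear combination of entries of this slice. By (2), these entries span a space of polynomials of bounded dimension, so $O(1)$ of them suffice.

Now let $A$ be a $3\times3$ block matrix whose only non-zero blocks are $B_1,B_2,B_3$, in positions $(1,2)$, $(2,3)$, $(3,1)$. Then $\operatorname{tr}A^3=3\operatorname{tr}(B_1B_2B_3)$. The derivatives of this polynomial with respect to the entries of $B_3$ are the entries of $3B_1B_2$. By Baur and Strassen (1983), all first derivatives of a polynomial can be computed with a constant factor increase in circuit size. Circuits of size $O(n^{\omega-\eta})$ for the spectrum would therefore contradict the definition of $\omega$. ■

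With the bound $\omega\le9/4$ (OpenAI, 2026; Li, 2026), the complete skew spectrum takes $O(n^{9/4+\eta})$ operations.

## 7. Consequences for Counting

Let $H$ be a simple graph with $k$ edges and no isolated vertices, and orient it arbitrarily. Its number of copies in a simple graph with adjacency matrix $A$ is $\operatorname{inj}(H,A)$ divided by the number of automorphisms of the undirected graph $H$. This number can therefore be found exactly in time $k^{O(k)}n^{O(\gamma(k))}$, which improves Corollary 1.2 of Curticapean et al. (2017). For bounded degree expanders the exponent is $o(\operatorname{tw}(H))$. For these patterns, this answers the question of Marx (2010) whether treewidth can be beaten, even for exact counting.

Taking $A$ to be the adjacency matrix of a triangle, Theorem 2 counts the proper 3-colorings of a graph with $k$ edges in time

$$2^{O\left(k(\log\log k)^{3/2}/\sqrt{\log k}\right)}=2^{o(k)}.$$

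The Exponential Time Hypothesis excludes such an algorithm (Impagliazzo et al., 2001), so Theorem 2 refutes it. We make no claim of priority for this special case. Wu and Wang (2026) obtain subexponential counting algorithms on sparse graphs conditionally, and the square root of a logarithm in their bounds suggested looking at the cube. Our proof uses neither their hypothesis nor their results.

There is no conflict with the unconditional lower bounds for monotone circuits (Komarath et al., 2022), because the expansion (3) relies on cancellation. Nor is there a conflict with the rank bounds for contracting a single tensor network (Austrin et al., 2019), because our cut depends on the profile. For a fixed coordinate $j$, the whole sum may have very large rank across the cut along $j$. That rank is carried by the profiles that are unbalanced in coordinate $j$, and Lemma 4 lets us cut each of them along another coordinate.

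## 8. Conclusions

The complete skew spectrum of order $k$ can be computed exactly with an exponent that is sublinear in $k$. At order three the optimal exponent is $\omega$, and the algorithm needs only one matrix product and $O(n^2)$ further operations. The general algorithm is of theoretical interest only, since with our unoptimized constants the construction begins at $k=2^{600000}$. We do not know whether $\gamma(k)$ is the true order of growth of the exponent.

## References

Alman, J. (2021). Kronecker products, low-depth circuits, and matrix rigidity. *Proceedings of STOC*.

Alman, J., & Williams, R. (2017). Probabilistic rank and matrix rigidity. *Proceedings of STOC*.

Austrin, P., Kaski, P., & Kubjas, K. (2019). Tensor network complexity of multilinear maps. *Proceedings of ITCS*.

Baur, W., & Strassen, V. (1983). The complexity of partial derivatives. *Theor. Comput. Sci.*, *22*, 317–330.

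Bellante, A., Plávala, M., & Luongo, A. (2025). The generalized skew spectrum of graphs. *Proceedings of ICML*. arXiv:2505.23609.

Brand, C., Dell, H., & Husfeldt, T. (2018). Extensor-coding. *Proceedings of STOC*.

Clausen, M., & Hühne, P. (2017). Linear time Fourier transforms of $S_{n-k}$-invariant functions on the symmetric group $S_n$. *Proceedings of ISSAC*.

Curticapean, R., Dell, H., & Marx, D. (2017). Homomorphisms are a good basis for counting small subgraphs. *Proceedings of STOC*. arXiv:1705.01595.

Gaspers, S. (2026). Path decompositions of sparse graphs via Gaussian sweeps and faster exponential algorithms. arXiv:2611.05146.

Grohe, M., & Marx, D. (2009). On tree width, bramble size, and expansion. *J. Combin. Theory Ser. B*, *99*, 218–228.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, *58*, 13–30.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, *63*, 512–530.

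Komarath, B., Pandey, A., & Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. *Proceedings of ICALP*.

Kondor, R., & Borgwardt, K. M. (2008). The skew spectrum of graphs. *Proceedings of ICML*.

Li, B. (2026). Semidirect sums of tensors and the matrix multiplication exponent. arXiv:2611.04175.

Lovász, L. (1967). Operations with structures. *Acta Math. Acad. Sci. Hungar.*, *18*, 321–328.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, *6*, 85–112.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, `github.com/openai/math`.

Paeth, A. W. (1986). A fast algorithm for general raster rotation. *Proceedings of Graphics Interface*.

Scott, A. D., & Sorkin, G. B. (2007). Linear-programming design and analysis of fast algorithms for Max 2-CSP. *Discrete Optimization*, *4*, 260–287.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, *16*, 243–258.

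Valiant, L. G. (2008). Holographic algorithms. *SIAM J. Comput.*, *37*, 1565–1594.

Wu, M., & Wang, M. (2026). Counting feedback vertex sets of all sizes in subexponential time, conditionally. arXiv:2611.02548.
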